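# How Many Tasks Keep Improving Structural Robustness? Optimal Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Raoof, Gkalitsiou and Dimakis showed that each new Gaussian task makes a shared linear representation more robust to weight noise, provided that the input dimension $d$ is at least cubic in the number of tasks $T$. We determine the true range of this effect. For a representation of width $k\le d/2$ and $k\le t<d$ Gaussian tasks, the next task fails to help with probability $\exp(-\Theta(k\sqrt{d/t}+k^2d/t^2))$, up to a constant factor. Consequently, all steps up to $T<d$ help with high probability exactly when $d\gtrsim T\log^2T/k^2$. The upper bound extends to non-Gaussian and anisotropic task vectors. For fixed $k$, the first Gaussian task that fails to help has index $(1+o(1))\,k^2d/(4\log^2d)$, with Gumbel fluctuations.

## 1 Introduction

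Networks trained on several tasks can tolerate more damage to their weights than networks trained on one. Daras et al. [1] observed this in bilingual language models and explained it in a linear model. There, the error grows linearly in the variance of the weight noise, and the slope is determined by the top $k$ singular values of the task matrix. Their main result [1, Theorem 2.7] says that a new Gaussian task lowers this slope with high probability if $d=\Omega(T^3)$.

That condition allows about $d^{1/3}$ tasks. It leaves open whether the benefit ends there, and whether it holds for other diverse families of tasks, as the authors of [1] expected.

**Our Contributions:** We replace the cubic condition by the optimal one. A single step needs only a large ratio $d/t$, and the whole sequence needs $d\gtrsim T(1+\log^2T/k^2)$. This holds for all independent, centered, isotropic task vectors that satisfy the Hanson–Wright inequality. It extends to general covariances, with the stable rank in place of $d$, and it comes with an explicit noise threshold. For Gaussian tasks we prove matching lower bounds and find the limit law of the first failure.

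## 2 Theoretical Analysis

**Building intuition.** When $t\ll d$, the eigenvalues of the Gram matrix of $t$ Gaussian tasks fill an interval around $1$ of width about $\sqrt{t/d}$. A new task helps if it raises the sum of the top $k$ eigenvalues by less than about $k/t$. Interlacing bounds the rise by the full width, which for fixed $k$ leads to $d\gtrsim t^3$.

Now delete a task instead. The losses caused by the $t$ possible deletions add up to at most $k$ times the width. A typical task therefore contributes only $(k/t)\sqrt{t/d}$, which is small enough once $d\gg t$. The main work is to turn this average into an optimal exponential tail without rotational symmetry.

**Analysis.** Let $C_t=[c_1,\dots,c_t]\in\mathbb R^{d\times t}$ and $G_t=C_t^\top C_t$. For a symmetric matrix $G$ with eigenvalues $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$, put $S(G)=\sum_{l\le k}\lambda_l(G)$. For $t\ge k$, the *robustness slope* and the *increment* are
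$$R(t)=S(G_t)/t,\qquad \Delta_t=S(G_{t+1})-S(G_t).$$

We use the model of [1]. The rows of $W\in\mathbb R^{k\times d}$ are the top $k$ left singular vectors of $C_t$, and the task heads are $\Gamma=WC_t$. Independent $\mathcal N(0,\sigma^2)$ noise is added to the entries of $W$. At a unit input $x$, the squared error averaged over noise and tasks is [1, Theorem 2.5]
$$\overline{\mathrm{MSE}}^{\,t,\sigma^2}(x)=\tfrac1t\,\|(C_t-W^\top\Gamma)^\top x\|^2+\sigma^2R(t).\tag{1}$$
Indeed, the noise adds a centered term of variance $\sigma^2\|Wc_i\|^2$ to the $i$-th prediction. This also covers tied singular values.

**Definition 2.1.** Tasks are *$K$-regular* if $c_i=\Sigma^{1/2}\xi_i$, where $\Sigma\succeq0$, $\operatorname{tr}\Sigma=1$, and the $\xi_i$ are independent and centered, have identity covariance, and satisfy
$$\Pr\big[|\xi_i^\top A\xi_i-\operatorname{tr}A|>K(\sqrt s\,\|A\|_F+s\|A\|)\big]\le2e^{-s}\tag{2}$$
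for all symmetric $A$ and $s\ge0$. They are *isotropic* if $\Sigma=I/d$, and *Gaussian* if $c_i\sim\mathcal N(0,I/d)$. Put
$$D=\frac1{\operatorname{tr}\Sigma^2},\qquad r=\frac{\operatorname{tr}\Sigma^2}{\|\Sigma\|^2},\qquad E_t=k\sqrt{\frac Dt}+\frac{k^2D}{t^2}.$$

Condition (2) holds for independent sub-Gaussian coordinates, such as random signs [2]. It also holds under convex concentration, for example on the sphere [3]. Always $r\le D\le d$, and $\|\Sigma\|\le\beta/d$ gives $r\ge d/\beta^2$. For isotropic tasks $r=D=d$, and $E_t\le2d$ when $k\le t\le d$.

**Theorem 2.2 (A new task helps).** *There are $M,\kappa>0$, depending only on $K$, with the following property. Let $1\le k\le t$, and suppose that either*

*(a) the tasks are $K$-regular and $r\ge Mt$, or*

*(b) the tasks are Gaussian, $t<d$ and $k\le d/2$.*

*Then, with probability at least $1-M\exp(-\kappa\min\{E_t,r\})$, we have $R(t+1)\le\big(1-\frac{\kappa}{t+1}\big)R(t)$ and*
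$$\overline{\mathrm{MSE}}^{\,t+1,\sigma^2}(x)<\overline{\mathrm{MSE}}^{\,t,\sigma^2}(x)\quad\text{for all unit }x\text{ and all }\sigma^2\ge Mt/k.$$

**Theorem 2.3 (The exponent is optimal).** *For Gaussian tasks and $1\le k\le t<d$,*
$$\Pr[R(t+1)>R(t)]\ge e^{-9E_t}.$$

By (1), on this event the new task increases the error at every sufficiently large noise level.

**Corollary 2.4 (All steps at once).** *There are $M',\kappa'>0$, depending only on $K$, such that the following hold for $k<T<d$.*

*(i) Suppose $d\ge M'T\log^2T/k^2$. Suppose also that the tasks are isotropic and $K$-regular with $d\ge M'T$, or Gaussian with $k\le d/2$. With probability at least $1-M'/T$, the conclusions of Theorem 2.2 hold for all $k\le t<T$.*

*(ii) Suppose the tasks are Gaussian and $d\le\kappa'T\log^2T/k^2$. Then $R(t+1)>R(t)$ for some $k\le t<T$, with probability tending to $1$ as $T\to\infty$.*

For fixed width, the threshold can be located exactly.

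**Theorem 2.5 (The first failure).** *Fix $k$ and take an infinite sequence of Gaussian tasks. Let $\tau=\min\{n>k:R(n)\ge R(n-1)\}$ and*
$$b_d=\log d+\Big(\frac k2-4\Big)\log\log d+\log\frac{k^2e^{-k/2}}{2\,\Gamma(k/2)},$$
*where $\Gamma(\cdot)$ is the Gamma function. For every $\omega\in\mathbb R$,*
$$\lim_{d\to\infty}\Pr\Big[\frac k2\sqrt{\frac d\tau}-b_d<\omega\Big]=\exp(-e^{-\omega}).$$
*In particular, $\tau\log^2d/d\to k^2/4$ in probability.*

**Remark 2.6.** The failure probability stated in [1] is $\exp(-\Omega(\sqrt d))$. This rate cannot hold throughout the range $d=\Omega(T^3)$. For fixed $k$, $d\asymp T^3$ and $t=T-1$, Theorem 2.3 gives failure probability at least $\exp(-O(d^{1/3}))$. The proof in [1] expands a difference of squares with a product where a sum belongs. Its qualitative conclusion is unaffected, and the corrected argument gives the second term of $E_t$.

## 3 Related Work

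**Multitask robustness.** The model, identity (1) and the interlacing argument come from [1]. We know of no later improvement of its main theorem. Mao et al. [4] connect multitask learning to adversarial robustness, which concerns perturbations of the input.

**Eigenvalues of nested matrices.** One-step increments of extreme eigenvalues have Gamma limits. This was shown by Gorin and Shkolnikov [5] for Gaussian ensembles and by Huang [6] for Wigner matrices. Barbe, De Bruyne and Allez [7] give the Wishart version at a fixed aspect ratio, which already indicates that a step fails with constant probability when $k$ is fixed and $t\asymp d$. Bao et al. [8] approximate Wigner increments quantitatively on a level-repulsion event. Extremes of the top eigenvalue itself along a nested sequence are studied in [9, 10]. We need different estimates: exponential tails for the increments, uniformly in $k,t,d$, and exact asymptotics for events of probability about $1/d$.

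**Techniques.** Leave-one-out Schur complements are standard in proofs of local laws; see [11], from which we also take eigenvalue rigidity. We apply them to a matrix clipped at its $k$-th eigenvalue, which removes any need for a spectral gap. The proof of Theorem 2.5 uses a secular equation, as in [6, 7], together with Boole's classical identity for the sum of its roots. It ends with a conditional Poisson approximation in the style of Freedman [12].

## 4 Conclusions

In the linear model, each additional task improves robustness up to a nearly linear number of tasks, and this does not depend on Gaussianity. For Gaussian tasks, the failure exponent and the range of $T$ are determined up to constants, and the range is determined exactly for fixed $k$. We have not proved Theorem 2.5 for other distributions. As in [1], the analysis concerns the SVD solution and does not cover training dynamics.

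## References

[1] G. Daras, N. Raoof, Z. Gkalitsiou, A. G. Dimakis. Multitasking models are robust to structural failure: a neural model for bilingual cognitive reserve. NeurIPS 2022. arXiv:2210.11618.

[2] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab., 2013.

[3] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. Electron. Commun. Probab., 2015.

[4] C. Mao et al. Multitask learning strengthens adversarial robustness. ECCV 2020.

[5] V. Gorin, M. Shkolnikov. Interacting particle systems at the edge of multilevel Dyson Brownian motions. arXiv:1409.2016.

[6] J. Huang. Eigenvalues for the minors of Wigner matrices. arXiv:1907.10214.

[7] A. Barbe, B. De Bruyne, R. Allez. The eigenvector bead process. arXiv:2511.12623.

[8] Z. Bao, G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev. Decorrelation transition in the Wigner minor process. arXiv:2503.06549.

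[9] E. Paquette, O. Zeitouni. Extremal eigenvalue fluctuations in the GUE minor process and the law of fractional logarithm. arXiv:1505.05627.

[10] X. Yang. A law of fractional logarithm for nested complex sample covariance matrices. arXiv:2609.27804.

[11] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. Electron. J. Probab., 2014.

[12] D. Freedman. The Poisson approximation for dependent events. Ann. Probab., 1974.

[13] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

[14] Z. D. Bai, Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann. Probab., 1993.

## A Proofs

We use Cauchy interlacing and Ky Fan's principle: $S(G)$ is the largest trace of a compression of $G$ to a $k$-dimensional subspace. In particular, $S$ is subadditive.

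### A.1 Three deterministic lemmas

Let $G$ be a symmetric $n\times n$ matrix with $n>k$, eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$. Let $G^{(i)}$ omit row and column $i$, and put $\delta_i=S(G)-S(G^{(i)})\ge0$. Define
$$\theta=\lambda_k,\qquad \widehat G=\sum_j\min\{\lambda_j,\theta\}\,v_jv_j^\top,\qquad P=G-\widehat G.$$
Then $P\succeq0$, $P\succeq G-\theta I$ and $\operatorname{tr}P=S(G)-k\theta$.

**Lemma A.1 (Deleting a task).** *Let $\bar\lambda$ be the average of $\lambda_{k+1},\dots,\lambda_n$ with weights $v_j(i)^2$, or $\lambda_n$ if these weights all vanish. Then*
$$\delta_i\le\sum_{l\le k}v_l(i)^2(\lambda_l-\bar\lambda).$$
*Hence $\delta_i\le\lambda_1-\lambda_n$ and $\sum_i\delta_i\le S(G)-k\lambda_n$.*

*Proof.* Let $y$ be the normalized projection of $e_i$ onto $\operatorname{span}(v_{k+1},\dots,v_n)$, or $v_n$ if that projection vanishes. The space $V=\operatorname{span}(v_1,\dots,v_k,y)$ contains $e_i$, and the compression of $G$ to $V$ has trace $S(G)+\bar\lambda$. Compressing further to $V\cap e_i^\perp$ gives $S(G^{(i)})\ge S(G)+\bar\lambda-G_{ii}$. Finally, $G_{ii}-\bar\lambda=\sum_{l\le k}v_l(i)^2(\lambda_l-\bar\lambda)$. The two consequences follow from $\bar\lambda\ge\lambda_n$. ∎

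**Lemma A.2 (Adding a task).** *Let $G_+=\begin{pmatrix}G&b\\b^\top&a\end{pmatrix}$ and $z>\theta$. If $a+b^\top(z-\widehat G)^{-1}b\le z$, then $S(G_+)-S(G)\le z-\theta$.*

*Proof.* Replace the block $G$ by $\widehat G$ to obtain $\widehat G_+$. The Schur complement criterion gives $\lambda_1(\widehat G_+)\le z$, and interlacing gives $\lambda_2(\widehat G_+)\le\theta$. Thus $S(G_+)\le z+(k-1)\theta+\operatorname{tr}P=S(G)+z-\theta$. ∎

The third lemma is a partial converse, with slack $1/B_{ii}$.

**Lemma A.3.** *Let $\eta>0$ and $B=(\theta+\eta-\widehat G)^{-1}$. Let $(\mu_l,u_l)$ be the ordered eigenpairs of $G^{(i)}$, and let $b_i$ be column $i$ of $G$ without its diagonal entry. Put*
$$z_i=\mu_k+3\eta,\qquad F_i=\sum_{l>k}\frac{u_lu_l^\top}{z_i-\mu_l}.$$
*If $\delta_i\le\eta$, then $G_{ii}+b_i^\top F_ib_i+1/B_{ii}\le z_i$.*

*Proof.* Embed $\mathbb R^{n-1}$ as $e_i^\perp$, and let $\Pi$ project onto $\operatorname{span}(u_1,\dots,u_k)$. Then
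$$\operatorname{tr}(P\Pi)\ge S(G^{(i)})-k\theta=\operatorname{tr}P-\delta_i.$$
So the compression of $P$ to $\ker\Pi$ has trace, and hence norm, at most $\eta$. Interlacing also gives $\theta-\mu_k\le\delta_i\le\eta$. For $y\in\ker\Pi$ we obtain
$$y^\top B^{-1}y=y^\top(\theta+\eta-G+P)y\le y^\top(z_i-G)y.$$
Take $y=e_i+F_ib_i$. The right side equals $z_i-G_{ii}-b_i^\top F_ib_i$. By Cauchy–Schwarz, $1=\langle e_i,y\rangle^2\le B_{ii}\,y^\top B^{-1}y$. ∎

### A.2 An exponential tail for the increment

In this subsection the tasks are $K$-regular, and constants depend only on $K$. Write $H_n=C_n^\top\Sigma C_n$.

**Lemma A.4.** *There is $L\ge1$ such that, for $n\le v\le r$, each of the bounds*
$$\|G_n-I\|\le L\sqrt{v/D},\qquad\|DH_n-I\|\le L\sqrt{v/r}$$
*fails with probability at most $4e^{-v}$.*

*Proof.* We use the decoupling argument of [2] and a net. Let $\Xi=[\xi_1,\dots,\xi_n]$ and $A\succeq0$. We claim that, with probability at least $1-4e^{-v}$,
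$$\|\Xi^\top A\Xi-(\operatorname{tr}A)I\|\le\tfrac L2(\sqrt v\,\|A\|_F+v\|A\|).\tag{3}$$
For the diagonal, apply (2) with $s=2v$ and a union bound.

For the off-diagonal part, centering and (2) for rank-one matrices give $\mathbb Ee^{\langle h,\xi_i\rangle}\le e^{K_1\|h\|^2/2}$ for a constant $K_1$. Fix a unit $a\in\mathbb R^n$ and put $y_J=\sum_{i\in J}a_i\xi_i$. For a uniformly random subset $J$ of $\{1,\dots,n\}$,
$$Z:=\sum_{i\ne j}a_ia_j\xi_i^\top A\xi_j=4\,\mathbb E_J[y_J^\top Ay_{J^c}].$$
For fixed $J$, the vectors $y_J$ and $y_{J^c}$ are independent and obey the same moment bound as $\xi_i$. With $g$ standard Gaussian and $|q|\le1/(8K_1\|A\|)$, this gives
$$\mathbb Ee^{4q\,y_J^\top Ay_{J^c}}\le\mathbb Ee^{4q\sqrt{K_1}\,g^\top Ay_{J^c}}\le\mathbb Ee^{8q^2K_1^2\|Ag\|^2}\le e^{16q^2K_1^2\|A\|_F^2}.$$
By the Jensen and Chernoff inequalities, $|Z|=O(\sqrt v\|A\|_F+v\|A\|)$ except with probability $2e^{-4v}$. A union bound over a $\frac14$-net of size at most $9^n$ proves (3).

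Apply (3) to $A=\Sigma$ and $A=\Sigma^2$. Use $v\le r$, $\|\Sigma\|_F=D^{-1/2}$, $\|\Sigma\|=(Dr)^{-1/2}$ and $\|\Sigma^2\|_F\le1/(D\sqrt r)$. ∎

**Proposition A.5.** *There are $M_1,\kappa_1>0$ such that, if $r\ge M_1t$ and $M_1k\le s\le t$, then*
$$\Pr\big[\Delta_t>3s/\sqrt{tD}\,\big]\le28e^{-\kappa_1s}.$$

*Proof.* We find an old task to which Lemma A.3 applies, and use its slack to verify Lemma A.2 for the new task. Put
$$w=\sqrt{t/D},\qquad\eta=sw/t\le w,\qquad L'=2(L+4),\qquad\varepsilon=\frac1{60L'(L'+1)},$$
and take $M_1=L^2/\varepsilon^2$. Note that $1/(D\eta)=w/s$. Use the notation of Section A.1 with $G=G_t$, and set
$$z=\theta+3\eta,\qquad F_{t+1}=(z-\widehat G)^{-1},\qquad b_{t+1}=C_t^\top c_{t+1},\qquad h=\operatorname{tr}F_{t+1}/D.$$
By Lemma A.4, the event $\mathcal G=\{\|G_t-I\|\le Lw,\ \|DH_t-I\|\le\varepsilon\}$ fails with probability at most $8e^{-t}$.

*Step 1: concentration for each task.* For $i\le t$, let $C^{(i)}$ be $C_t$ without column $i$, and let $C^{(t+1)}=C_t$. For every $i\le t+1$,
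$$Q_i:=b_i^\top F_ib_i=\xi_i^\top A_i\xi_i,\qquad A_i=\Sigma^{1/2}C^{(i)}F_iC^{(i)\top}\Sigma^{1/2}\succeq0,$$
and $A_i$ is independent of $\xi_i$. Since $\|F_i\|\le1/(3\eta)$, on $\mathcal G$ we have
$$\|A_i\|\le w/s,\qquad(1-\varepsilon)\operatorname{tr}F_i\le D\operatorname{tr}A_i\le(1+\varepsilon)\operatorname{tr}F_i.\tag{4}$$

Call $i$ *exceptional* if at least one of the following holds:

- $|\|c_i\|^2-1|>\varepsilon w$;
- $\|A_i\|\le w/s$ and $|Q_i-\operatorname{tr}A_i|>\varepsilon\operatorname{tr}A_i+\varepsilon w$.

Apply (2) with parameter $\kappa_1s$, conditionally on the other tasks. Since $\|\Sigma\|_F=w/\sqrt t$ and $\|\Sigma\|\le w/t$, the deviation it allows for $\|c_i\|^2$ is at most $K(\sqrt{\kappa_1}+\kappa_1)w$. If $\|A_i\|\le w/s$, then $\|A_i\|_F^2\le(w/s)\operatorname{tr}A_i$, so the deviation it allows for $Q_i$ is at most
$$K\sqrt{\kappa_1w\operatorname{tr}A_i}+K\kappa_1w\le\varepsilon\operatorname{tr}A_i+\Big(\frac{K^2}{4\varepsilon}+K\Big)\kappa_1w.$$
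For small $\kappa_1\le1$, each index is therefore exceptional with probability at most $4e^{-\kappa_1s}$.

By Markov's inequality, outside an event of probability $28e^{-\kappa_1s}$, the event $\mathcal G$ holds, $t+1$ is not exceptional, and fewer than $t/4$ indices $i\le t$ are exceptional. Assume this from now on.

*Step 2: a typical old task.* Lemma A.1 gives $\sum_i\delta_i\le2Lwk\le t\eta/4$, so at most $t/4$ indices have $\delta_i>\eta$. At most $t/4$ indices have $B_{ii}>4\operatorname{tr}B/t$. Also $B\preceq3F_{t+1}$. Hence some non-exceptional $i\le t$ satisfies
$$\delta_i\le\eta,\qquad B_{ii}\le12Dh/t=12h/w^2.$$

Interlacing gives $z_i\le z$ and $\mu_l\ge\lambda_{l+1}$. Therefore
$$\frac{\operatorname{tr}F_i}D\ge\frac1D\sum_{l=k+2}^t\frac1{z-\lambda_l}\ge h-\frac{k+1}{3\eta D}\ge h-\varepsilon w.$$
With (4), this yields $Q_i\ge(1-2\varepsilon)h-2\varepsilon w$. Since $G_{ii}\ge1-\varepsilon w$, Lemma A.3 gives
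$$\frac{w^2}{12h}+(1-2\varepsilon)h\le z-1+3\varepsilon w.$$
The right side is at most $(L+4)w$, so $h\le L'w$. Substituting this back,
$$1+h\le z-\frac w{12L'}+(2L'+3)\varepsilon w.$$

*Step 3: the new task.* Since $t+1$ is not exceptional, (4) gives
$$\|c_{t+1}\|^2+Q_{t+1}\le1+(1+\varepsilon)^2h+2\varepsilon w\le z-\frac w{12L'}+5(L'+1)\varepsilon w=z.$$
Lemma A.2 now gives $\Delta_t\le3\eta=3s/\sqrt{tD}$. ∎

### A.3 Proof of Theorem 2.2

It suffices to prove, with the stated probability and for some constant $\gamma>0$, that
$$R(t)>0\quad\text{and}\quad\Delta_t\le(1-\gamma)R(t).\tag{5}$$
Indeed, (5) gives
$$R(t)-R(t+1)=\frac{R(t)-\Delta_t}{t+1}\ge\frac{\gamma R(t)}{t+1}.$$
The noiseless term of (1) for $t+1$ tasks is at most
$$\frac{\lambda_{k+1}(G_{t+1})}{t+1}\le\frac{\lambda_k(G_t)}{t+1}\le\frac{tR(t)}{k(t+1)}.$$
So the error strictly decreases at every unit $x$ once $\sigma^2>t/(\gamma k)$.

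**Case (a).** Assume $r\ge M_2t$, where $M_2=(16LM_1)^2$. Put $u=k\sqrt{D/t}$, so that $E_t=u+u^2/t$. We show that $\Delta_t\le k/(4t)$ and $R(t)\ge k/(2t)$, which gives (5) with $\gamma=1/2$.

Suppose first that $u\ge16Lt$. Here the argument of [1] suffices. Take $v=\min\{r,u^2/(64L^2t)\}\ge t+1$ in Lemma A.4. Except with probability $4e^{-v}$, we have $\|G_{t+1}-I\|\le k/(8t)$. Both bounds follow, the first by Lemma A.1. Moreover, $v\ge\min\{r,E_t\}/(128L^2)$.

Suppose next that $u<16Lt$, and take $s=u/(16L)$. Then $M_1k\le s\le t$ and $s\ge E_t/(272L^2)$. Proposition A.5 gives $\Delta_t\le3k/(16Lt)$ except with probability $28e^{-\kappa_1s}$. Lemma A.4 gives $G_t\succeq I/2$ except with probability $4e^{-t}\le4e^{-s}$.

**Case (b).** By (a), we may assume $t>d/M_2$. Then $E_t=O(k)$, so a failure probability $O(e^{-\kappa k})$ suffices. We may also assume that $d$ is large, by increasing $M$.

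For Gaussian tasks, $n\le d$ and $a>0$, each of the bounds
$$\sigma_{\max}(C_n)\le1+\sqrt{n/d}+a,\qquad\sigma_{\min}(C_n)\ge1-\sqrt{n/d}-a\tag{6}$$
fails with probability at most $e^{-da^2/2}$ [13, Theorem II.13].

Put $n=t+1$ and $n'=\min\{n,\lceil3d/4\rceil\}\ge k$. Apply (6) to $C_n$ and $C_{n'}$ and use interlacing. Except with probability $O(e^{-\kappa d})$, the eigenvalues of $G_n$ satisfy $\lambda_1\le9$ and $\lambda_{n'}\ge1/100$.

By orthogonal invariance, we may write $v_j(n)^2=g_j^2/\|g\|^2$, where $g$ is standard Gaussian and independent of the eigenvalues. Consider $\bar\lambda$ from Lemma A.1 with $i=n$. If $n'=n$, then $\bar\lambda\ge1/100$. Otherwise $n'-k\ge d/4$, and the indices $k<j\le n'$ carry at least a fifth of $\sum_{j>k}g_j^2$, except with probability $O(e^{-\kappa d})$. In both cases $\bar\lambda\ge1/500\ge2\gamma\lambda_1$, where $\gamma=1/9000$. Thus
$$\Delta_t\le(1-2\gamma)\,\frac{\sum_{l\le k}\lambda_lg_l^2}{\|g\|^2}.$$
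The coefficients $\lambda_l$ lie in $[1/100,9]$. By Bernstein's inequality for the numerator and denominator, the fraction is at most $(1+\gamma)S(G_n)/n$, except with probability $O(e^{-\kappa k})$. Then $\Delta_t\le(1-\gamma)R(t+1)$. This implies $R(t)\ge R(t+1)>0$, and (5) follows. ∎

### A.4 Proofs of Theorem 2.3 and Corollary 2.4

*Proof of Theorem 2.3.* Put $w=\sqrt{t/d}$ and $\mu=\lambda_1(G_t)$. By (6), the event $\mathcal A_t=\{\mu\le1+8w\}$ has probability at least $1-e^{-t/2}\ge e^{-1}$. Since $E_t\ge1$, it suffices to show that
$$\Pr[R(t+1)>R(t)\mid C_t]\ge e^{-8E_t}\quad\text{on }\mathcal A_t.\tag{7}$$

Condition on $C_t$, and let $v_1$ be a top unit eigenvector of $G_t$. Write $g/\sqrt d$ for the component of $c_{t+1}$ in the direction of $C_tv_1$. Then $g$ is standard Gaussian and independent of the orthogonal component. By Chebyshev's inequality, the orthogonal component has squared norm at least $1-3/\sqrt d\ge1-3w$ with probability at least $1/2$.

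Let $a=\|c_{t+1}\|^2$ and $\delta=k\mu/t\ge R(t)$. The compression of $G_{t+1}$ to $\operatorname{span}(v_1,e_{t+1})$ is
$$\begin{pmatrix}\mu&g\sqrt{\mu/d}\\g\sqrt{\mu/d}&a\end{pmatrix}.$$
Its top eigenvalue exceeds $\mu+\delta$ if $\mu g^2/d>\delta(\mu+\delta-a)$. When $a\ge1-3w$, this follows from $g^2>11E_t$, because $\mu-a\le11w$ and $\delta\le9k/t$. In that case $\Delta_t\ge\lambda_1(G_{t+1})-\mu>R(t)$.

The Mills ratio bound gives $\Pr[g^2>11E]\ge\frac13e^{-6E}$ for $E\ge1$. Since $\frac16e^{-6E}\ge e^{-8E}$, we obtain (7). ∎

*Proof of Corollary 2.4.* In (i), $\min\{E_t,r\}\ge E_t/2\ge\frac12\sqrt{M'}\log T$ for every $k\le t<T$. Apply Theorem 2.2 and a union bound.

In (ii), $d>T$ forces $k\le\sqrt{\kappa'}\log T$. For small $\kappa'$ and large $T$, every $t\in[T/2,T)$ satisfies $t\ge k$ and $E_t\le\frac1{16}\log T$. Apply (7) successively. The probability that none of these steps increases $R$ is at most
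$$(1-T^{-1/2})^{\lfloor T/2\rfloor}+Te^{-T/4}\to0.\qquad∎$$

### A.5 Proof of Theorem 2.5

Put $N=\lfloor k^2d/(4(b_d+\omega)^2)\rfloor$ and $n_0=\lceil d/\log^3d\rceil$. We must show that $\Pr[\tau>N]\to\exp(-e^{-\omega})$. Define
$$\mathcal B_n=\{R(n)\ge R(n-1)\}=\{\Delta_{n-1}\ge R(n)\}.$$
By Theorem 2.2, the events $\mathcal B_n$ with $k<n<n_0$ have total probability $o(1)$. All estimates below are uniform over $n_0\le n\le N$.

*Step 1: the candidate probabilities.* Set
$$\rho_n=k(1+\sqrt{d/n}),\qquad p_n=\Pr[\chi_k^2\ge\rho_n].$$
Here $\rho_n\to\infty$ and $\rho_n=O(\log^{3/2}d)$. Recall that $\Pr[\chi^2_k\ge2a]\sim a^{k/2-1}e^{-a}/\Gamma(k/2)$ as $a\to\infty$. Thus changing $\rho_n$ by $o(1)$ changes $p_n$ by a factor $1+o(1)$.

The $p_n$ increase with $n$, and $p_N\to0$. Comparing the sum with an integral and substituting $v=\frac k2\sqrt{d/n}$ gives
$$\sum_{n=n_0}^Np_n=(1+o(1))\frac{k^2e^{-k/2}d}{2\Gamma(k/2)}\int_{b_d+\omega}^\infty v^{k/2-4}e^{-v}\,dv+o(1)\to e^{-\omega}.\tag{8}$$

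*Step 2: deleting the last task.* Let $\mathcal F_n$ be generated by the spectra of $G_n,\dots,G_N$. Conjugating $G_N$ by $\operatorname{diag}(O,I_{N-n})$, with $O$ orthogonal, preserves its law and all these spectra. So $G_n$ is orthogonally invariant conditionally on $\mathcal F_n$.

Let $\lambda_1>\dots>\lambda_n$ be its eigenvalues. The eigenvalues $\mu_l\in(\lambda_{l+1},\lambda_l)$ of $G_{n-1}$ are the zeros of $((z-G_n)^{-1})_{nn}$. We may therefore represent them as the zeros of $\sum_jg_j^2/(z-\lambda_j)$, with $g$ standard Gaussian and independent of $\mathcal F_n$. Put
$$U=\sum_{l\le k}g_l^2,\qquad f(z)=\sum_{j>k}\frac{g_j^2}{z-\lambda_j}.$$
Given $\mathcal F_n$, the variable $U\sim\chi_k^2$ is independent of $f$.

For $\beta>0$, let $\zeta_1(\beta)>\dots>\zeta_k(\beta)$ solve $\sum_{l\le k}g_l^2/(\lambda_l-\zeta)=\beta$. Each root increases with $\beta$. The roots are the eigenvalues of $\operatorname{diag}(\lambda_1,\dots,\lambda_k)-\beta^{-1}(g_lg_{l'})_{l,l'\le k}$, so $\sum_l(\lambda_l-\zeta_l(\beta))=U/\beta$. For $l\le k$ we have $\mu_l=\zeta_l(f(\mu_l))$ and $f(\lambda_1)\le f(\mu_l)\le f(\mu_k)$. Hence
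$$U/f(\mu_k)\le\Delta_{n-1}\le U/f(\lambda_1).\tag{9}$$

*Step 3: rigidity and the upper bound.* Let $y=n/d$ and $\lambda_\pm=(1\pm\sqrt y)^2$. The Marchenko–Pastur law $\nu$ has density $\sqrt{(\lambda_+-a)(a-\lambda_-)}/(2\pi ya)$ on $[\lambda_-,\lambda_+]$. For $z\ge\lambda_+$,
$$m(z):=\int\frac{\nu(da)}{z-a}=\frac{z+y-1-\sqrt{(z-\lambda_+)(z-\lambda_-)}}{2yz}.$$
Define $\gamma_j$ by $\nu([\gamma_j,\lambda_+])=j/n$, with $\gamma_n=\lambda_-$.

We use the following case of [11, Theorem 2.10]. If $2n\le d\le n^2$, then for fixed $\epsilon,p>0$ and large $n$,
$$\Pr\Big[\max_j|\lambda_j-\gamma_j|>\sqrt y\,n^{-2/3+\epsilon}\Big]\le n^{-p}.$$
So the event $\mathcal R_n=\{\max_j|\lambda_j-\gamma_j|\le d^{-3/5}\}\in\mathcal F_n$ has probability at least $1-d^{-10}$.

Put $z_*=\lambda_++d^{-1/4}$ and
$$\ell=nm(\lambda_+)=\frac{d\sqrt y}{1+\sqrt y}=d^{1-o(1)}.$$
On $\mathcal R_n$ we have $\lambda_l=\lambda_++O(d^{-3/5})$ for $l\le k$, and
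$$R(n)\,\ell=\rho_n(1+O(d^{-3/5})),\qquad\sum_{j>k}\frac1{z_*-\lambda_j}=\ell\,(1+O(d^{-1/9})).\tag{10}$$
For the second estimate, replacing $\lambda_j$ by $\gamma_j$ costs a relative error $O(d^{-7/20})$. Replacing the resulting sum by $nm(z_*)$ costs an additive $O(d^{1/4})$. Finally, $m(z_*)/m(\lambda_+)=1+O(d^{-1/8+o(1)})$.

The coefficients in $f(z_*)$ are at most $2d^{1/4}$ on $\mathcal R_n$. Bernstein's inequality then gives
$$\Pr\big[|f(z_*)/\ell-1|>d^{-1/10}\mid\mathcal F_n\big]\le2e^{-\sqrt d}=o(p_n).\tag{11}$$
Let $q_n=\Pr[\mathcal B_n\cap\mathcal R_n\mid\mathcal F_n]$. By (9), the event $\mathcal B_n\cap\mathcal R_n$ implies $U\ge R(n)f(z_*)$. Thus (10) and (11) give
$$q_n\le(1+o(1))\,p_n\quad\text{almost surely},\tag{12}$$
with a deterministic $o(1)$.

*Step 4: the lower bound.* The joint density of the ordered eigenvalues is
$$\psi(\lambda)\propto\prod_{i<j}(\lambda_i-\lambda_j)\prod_j\lambda_j^\alpha e^{-d\lambda_j/2},\qquad\alpha=\frac{d-n-1}2\ge1.$$
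Adding $h>0$ to the top $k$ coordinates maps its domain into itself. Calling the shifted point $\lambda^h$, we get $\mathbb E[\psi(\lambda^h)/\psi(\lambda)]\le1$. On the other hand,
$$\frac{\psi(\lambda^h)}{\psi(\lambda)}\ge e^{-khd/2}\Big(1+h\sum_{l\le k}\Big[\frac\alpha{\lambda_l}+\sum_{j>k}\frac1{\lambda_l-\lambda_j}\Big]\Big).$$
Take expectations and let $h\downarrow0$. Using $\frac d2-\frac{d-n}{2\lambda_+}=\ell$ and the estimate for $\lambda_l$ on $\mathcal R_n$, we find
$$\mathbb E\sum_{l\le k<j}\frac1{\lambda_l-\lambda_j}\le\frac{kd}2-\mathbb E\sum_{l\le k}\frac\alpha{\lambda_l}\le k\ell+O(d^{2/5}).\tag{13}$$

On $\mathcal R_n$, define
$$X=\sum_{j>k}\Big(\frac1{\lambda_k-\lambda_j}-\frac1{z_*-\lambda_j}\Big)\ge0.$$
On this event, the double sum in (13) is at least $X+k\sum_{j>k}(z_*-\lambda_j)^{-1}$. So (10) gives $\mathbb E[X\mathbf 1_{\mathcal R_n}]=O(\ell d^{-1/9})$. With probability $1-o(1)$, therefore, $\mathcal R_n$ holds and $X\le\ell d^{-1/10}$. Condition on such a spectrum.

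The term $j=k+1$ of $X$ shows that $1/(\lambda_k-\lambda_{k+1})\le2\ell d^{-1/10}$. By (10), $R(n)\le d^{-1/11}(\lambda_k-\lambda_{k+1})$ for large $d$, and hence
$$f(\lambda_k-R(n))\le f(\lambda_k)/(1-d^{-1/11}).$$
The nonnegative variable $f(\lambda_k)-f(z_*)$ has conditional mean $X$. By Markov's inequality and (11), with conditional probability $1-o(1)$,
$$R(n)f(\lambda_k-R(n))\le\rho_n(1+O(d^{-1/11}))=\rho_n+o(1).$$

If $\mathcal B_n$ fails, then $\mu_k\ge\lambda_k-\Delta_{n-1}>\lambda_k-R(n)$. In that case (9) gives $U<R(n)f(\lambda_k-R(n))$. Since $U$ is conditionally independent of $f$, we conclude that $q_n\ge(1-o(1))p_n$ with probability $1-o(1)$. Together with (12),
$$\mathbb E|q_n-p_n|=o(p_n).\tag{14}$$

*Step 5: combining the steps.* Let $\pi_n$ be the probability that none of the events $\mathcal B_j\cap\mathcal R_j$, $n\le j\le N$, occurs, and set $\pi_{N+1}=1$. The events with $j>n$ belong to $\mathcal F_n$, so
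$$|\pi_n-(1-p_n)\pi_{n+1}|\le\mathbb E|q_n-p_n|.$$
By (8) and (14),
$$\pi_{n_0}=\prod_{n=n_0}^N(1-p_n)+o(1)\to\exp(-e^{-\omega}).$$
All the events $\mathcal R_n$ hold with probability $1-o(1)$, so $\Pr[\tau>N]$ has the same limit. ∎

## B Additional Results

**Tasks in random order.** Lemma A.1 gives a weaker bound that needs neither independence nor concentration.

**Proposition B.1.** *If $c_1,\dots,c_n$ are exchangeable and nonzero, and $n>k$, then*
$$\Pr[R(n)\ge R(n-1)]\le\mathbb E\big[1-\lambda_n(G_n)/\lambda_1(G_n)\big].$$

*Proof.* By exchangeability, the left side is the expected fraction of indices with $\delta_i\ge S(G_n)/n$. By Lemma A.1, this fraction is at most $1-k\lambda_n/S(G_n)\le1-\lambda_n/\lambda_1$. ∎

For example, let the entries of $\sqrt d\,C_n$ be i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. When $n/d\to y\in(0,1)$, the extreme eigenvalues of $G_n$ converge to $(1\pm\sqrt y)^2$ [14]. By interlacing, the bound tends to zero whenever $n=o(d)$.

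**The crossover for a random input.** The threshold $\sigma^2\ge Mt/k$ covers all unit inputs at once. Suppose instead that $x$ is uniform on the unit sphere and that the tasks have unit norm, as isotropic sign and spherical tasks do. Averaging (1) gives
$$\mathbb E_x\overline{\mathrm{MSE}}^{\,t,\sigma^2}(x)=\frac1d+\Big(\sigma^2-\frac1d\Big)R(t).$$
Whenever the slope decreases, the crossover is therefore exactly at $\sigma^2=1/d$. At that level, both models have the error of the zero predictor. In this setting, a smaller slope means slower degradation, but it does not mean accurate prediction beyond the crossover.
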